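# The Kernel Degree at Which Generalized Multivariate Signs Determine a Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized sign of a vector in $\mathbb R^p$ is the vector divided by a chosen norm. Majumdar and Chatterjee compare two samples through a polynomial kernel of degree $b$ applied to these signs. We ask whether two different distributions can look alike to their statistic wherever the origin is placed. For the Euclidean norm this is known to be impossible. We prove that the smallest degree which makes it impossible for every norm is $1$ when $p\le3$, $2$ when $p=4$, and exactly $p-3$ when $p\ge5$. For $p\ge5$, the norms for which degree $p-4$ fails are dense, and can be taken strictly convex and twice continuously differentiable. In dimension four we classify the norms for which the linear kernel fails. Standard norms need much less: degree one suffices for $\ell_q$ with $q<\infty$, and degree two for every polyhedral norm. For $\ell_\infty$, degree one fails precisely in even dimensions $p\ge4$.

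## 1 Introduction

Sign methods protect a multivariate test from outliers by discarding the lengths of the observations. Majumdar and Chatterjee [10] proposed measuring length by a general function $D$, such as the $\ell_1$ or $\ell_\infty$ norm. They replace an observation $x$ by $S(x)=x/D(x)$, and form U-statistics from the kernel $K(s,t)=(a+s^Tt)^b$. The user must choose both the norm and the degree, and [10] leaves a principled choice of kernel parameters for future work.

These tests were designed for differences in location. The permutation calibration of the two-sample test, however, is exact for the hypothesis that the two distributions are equal. It is therefore natural to ask which departures from that hypothesis can be seen. Signs taken from a single origin obviously lose information. But the origin of a two-sample problem is arbitrary, and we may move it. *For which norms and degrees do the signs, taken from all origins, determine the distribution?*

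**Related work.** For the Euclidean norm and $b=1$, the question is whether the spatial rank function $\theta\mapsto\mathbb E\,S(Y-\theta)$ determines the law of $Y$. Koltchinskii [8] proved that it does, and Konen [9] gave an inversion formula.

The closest work for other norms is that of Gorin and Koldobskii [4, 6]. They ask when a measure is determined by a single potential $\theta\mapsto\mathbb E\,D(Y-\theta)^\lambda$, and identify exceptional exponents for classical spaces, including a parity effect for $\ell_\infty$. Our reduction to a Fourier support problem follows theirs, and parallels the criterion for characteristic kernels in [15]. Our statements on $\ell_q$ and $\ell_\infty$ with $b=1$ are counterparts of their results for signs.

Gardner, Koldobsky and Schlumprecht [3] expressed the Fourier transforms of powers of a norm through sections of its unit ball. They explained the solution of the Busemann–Petty problem by the fact that convexity controls two derivatives of the section function and no more. That principle suggests our threshold, but their conclusions concern the sign of one transform. We must decide whether several transforms can vanish identically on a common open set. The dependence of locality on parity is studied in [12], and vanishing in all directions is used in [7] to characterize ellipsoids.

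**Our contributions.**

- We find, in every dimension, the smallest degree that works for all norms. For $p\ge5$ it is $p-3$, so no fixed degree works in all dimensions.
- For the upper bound we prove a rigidity theorem without smoothness assumptions: the Fourier transform of $D^{3-p}$ vanishes on an open set only if the unit sphere of $D$ contains a cylindrical belt.
- For the lower bound we construct, near any norm, one for which the transforms of $D^{-1},\dots,D^{-(p-4)}$ vanish on a common open cone. These are $p-4$ nonlinear equations for one function. We solve them by adding rapid oscillations, an idea due to Nash [11].
- We settle the norms used in [10], and show that a quadratic kernel suffices for all polyhedral norms.

Section 2 treats the Euclidean inner product and Section 3 treats general degrees. All proofs are in the Appendix.

## 2 Euclidean test statistic

Throughout, $p\ge2$, $D$ is a norm on $\mathbb R^p$, $S(0)=0$, and $|\cdot|$ is the Euclidean norm.

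**Formulation.** Let $Y_{l1},\dots,Y_{ln_l}$ be iid from $F_l$, for $l=1,2$, with the two samples independent. Fix $a>0$ and an integer $b\ge1$. For an origin $\theta$, put $S_{li}=S(Y_{li}-\theta)$. The two-sample statistic of [10] is

$$
T(\theta)=\binom{n_1}{2}^{-1}\sum_{i<i'}K(S_{1i},S_{1i'})+\binom{n_2}{2}^{-1}\sum_{j<j'}K(S_{2j},S_{2j'})-\frac{2}{n_1n_2}\sum_{i,j}K(S_{1i},S_{2j}).
$$

Expanding the kernel gives its expectation,

$$
\tau(\theta)=\sum_{k=1}^b\binom bk a^{b-k}\,\Big|\,\mathbb E\,S(Y_{11}-\theta)^{\otimes k}-\mathbb E\,S(Y_{21}-\theta)^{\otimes k}\Big|^2 .
$$

We call $F_1\ne F_2$ *twins* if $\tau(\theta)=0$ for almost every $\theta$. We say that $D$ *separates at degree $b$* if there are no twins. This property does not depend on $a$, and it persists when $b$ increases. Degree one corresponds to the Euclidean inner product of the signs.

Whenever $D$ fails to separate, every multivariate $t$ distribution has a twin with a smooth density and with $\tau(\theta)=0$ for *every* $\theta$ (Lemma 1).

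**Generalized sign test.** Call $\xi\ne0$ a *cylindrical direction* of $D$ if there are $w$ with $w^T\xi\ne0$ and $\epsilon>0$ such that

$$
D(x+tw)=D(x)\qquad\text{whenever } x^T\xi=0,\ |t|\le\epsilon|x|.
$$

This says that the unit ball coincides with a cylinder near the hyperplane $\xi^\perp$. A strictly convex norm has no such direction.

**Theorem 1.**

*(i) If $p\le3$, every norm separates at degree one.*

*(ii) If $p\ge4$ is even, a norm with a cylindrical direction does not separate at degree one.*

*(iii) If $p=4$, every norm without a cylindrical direction separates at degree one.*

From dimension five on, strict convexity no longer suffices, as the next theorem shows.

## 3 Kernel tests based on the generalized sign

### 3.1 Arbitrary norms

Our main result is the following.

**Theorem 2.**

*(i) If $p\ge4$, every norm separates at degree $\max(2,p-3)$.*

*(ii) Let $p\ge5$. For every norm $D$ and every $\epsilon>0$ there is a strictly convex norm $D'$, of class $C^2$ away from the origin, such that $e^{-\epsilon}D\le D'\le e^{\epsilon}D$ and $D'$ does not separate at degree $p-4$.*

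Together, Theorems 1 and 2 give the exact threshold in every dimension.

| Dimension | $p=2,3$ | $p=4$ | $p\ge5$ |
|---|---|---|---|
| Smallest degree at which every norm separates | $1$ | $2$ | $p-3$ |

Part (ii) applies to the Euclidean norm. An arbitrarily small change in that norm can therefore raise the required degree from $1$ to $p-3$.

### 3.2 The standard norms

A norm is *polyhedral* if its unit ball is a polytope.

**Theorem 3.**

*(i) For $1\le q<\infty$, the $\ell_q$ norm separates at degree one.*

*(ii) Every polyhedral norm separates at degree two, and at degree one if $p$ is odd.*

*(iii) The $\ell_\infty$ norm separates at degree one if and only if $p=2$ or $p$ is odd.*

**Example 3.1 (Linear kernel).** Let $p\ge4$ be even and let $D$ be the $\ell_\infty$ norm. The densities

$$
f_1(x)=c\prod_{j=1}^p\Big(\frac{\sin x_j}{x_j}\Big)^{10},\qquad f_2(x)=f_1(x)\{1+\cos(11p\,x_1)\}
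$$

are twins at degree one. Indeed, every $\xi$ with $|\xi_1|>\sum_{j\ge2}|\xi_j|$ is cylindrical, with $w=e_1$. The Fourier transform of $f_2-f_1$ is supported in $\pm11p\,e_1+[-10,10]^p$, which lies in that region. Lemma 2 and the first part of the proof of Lemma 1 now apply. Both laws have independent coordinates and eight finite moments.

**Example 3.2 (Polynomial kernel).** The simulations and digit comparisons in [10] have $p=300$ and $p=784$, and use the norms $\ell_1,\ell_2,\ell_\infty$ with $b\in\{1,4,p\}$. Among these combinations, only $\ell_\infty$ with $b=1$ has twins. Among these degrees, only $b=p$ separates for all norms.

### 3.3 Consistency

Let $\bar T$ be the average of $T(\theta)$ with respect to an everywhere positive probability density. It is a kernel two-sample statistic in the sense of [5]. Put $n=\min(n_1,n_2)$.

**Corollary 1.** *If $D$ separates at degree $b$, the permutation test based on $\bar T$ is consistent against every fixed pair $F_1\ne F_2$ as $n\to\infty$. For twins, $\mathbb E\bar T=0$ and $\bar T=O_P(1/n)$, as under the null hypothesis.*

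## 4 Conclusion

Whether generalized signs retain all the information in a distribution depends jointly on the norm and the kernel. A quadratic kernel suffices for $\ell_q$ and polyhedral norms, while a guarantee for all norms requires degree $p-3$ once $p\ge5$. These results concern identifiability and do not compare finite-sample power. We do not know the sharp degree when both distributions are required to have compact support.

# Appendix

## A Proofs of theoretical results

We use $\hat g(\xi)=\int g(x)e^{-ix^T\xi}dx$, extended to tempered distributions. For $1\le k\le p-1$, the function $D^{-k}$ is locally integrable, and $\widehat{D^{-k}}$ is even and homogeneous of degree $k-p$. Write $\mathcal B=\{D\le1\}$, and let $\mathbb S$ be the Euclidean unit sphere.

### A.1 A Fourier criterion and its geometry

**Lemma 1.** *Let $b\le p-1$. Then $D$ fails to separate at degree $b$ if and only if $\widehat{D^{-1}},\dots,\widehat{D^{-b}}$ vanish on a common nonempty open set. In that case every multivariate $t$ distribution has a twin with a smooth density and $\tau\equiv0$.*

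*Proof.* For a multi-index with $|\alpha|=k$, the bounded function $S^\alpha(x)=x^\alpha D(x)^{-k}$ has transform $(i\partial)^\alpha\widehat{D^{-k}}$. Also, $\tau(\theta)=0$ if and only if $S^\alpha*(F_1-F_2)$ vanishes at $\theta$ for all $1\le|\alpha|\le b$.

Suppose the transforms vanish on an open set $U$. We may assume $U=-U$ and $0\notin U$. Take a real integrable $g\ne0$ whose transform has compact support in $U$. Then $\int g=0$. Choose a Schwartz function $g_0$ with $\hat g_0\in C_c^\infty(U)$ and $\hat g_0=1$ on that support. We get $S^\alpha*g=(S^\alpha*g_0)*g\equiv0$. So any two densities differing by a nonzero multiple of $g$ are twins. If $g$ is chosen Schwartz, a small multiple of it can be added to any $t$ density.

Conversely, let $F_1,F_2$ be twins, and let $g\in L^1$ be the convolution of $F_1-F_2$ with a Gaussian density. Then $g\ne0$ and $S^\alpha*g=0$. Wiener's theorem [14, Theorem 9.3] says that if $\phi\in L^\infty$, $g\in L^1$ and $\phi*g=0$, then $\hat\phi$ is supported in $\{\hat g=0\}$. So on a ball where $\hat g\ne0$, all derivatives of order $k$ of $\widehat{D^{-k}}$ vanish, for each $k\le b$. On this ball $\widehat{D^{-k}}$ is a polynomial satisfying Euler's equation with the negative degree $k-p$. It is therefore zero. ∎

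**Lemma 2.** *Let $\xi_0$ be cylindrical and $1\le k\le p-2$. In a neighborhood of $\xi_0$, the transform $\widehat{D^{-k}}$ is zero if $p-k$ is odd, and is a continuous function without zeros if $p-k$ is even.*

*Proof.* Let $P$ be the projection onto $\xi_0^\perp$ along the vector $w$ in the definition. Convexity gives $D(x)\ge D(Px)$, with equality near $\mathbb S\cap\xi_0^\perp$. Hence

$$
g(x)=D(Px)^{-k}-D(x)^{-k}
$$

is even, nonnegative, and zero near $\mathbb S\cap\xi_0^\perp$. It is integrable on $\mathbb S$ because $k<p-1$, and it is positive near $w$.

The function $D(Px)^{-k}$ is invariant under translation along $w$. Its transform is thus supported in $w^\perp$, which does not contain $\xi_0$. In polar coordinates, the transform of $g(x)e^{-\delta|x|}$ is

$$
\Gamma(p-k)\int_{\mathbb S}g(u)(\delta+iu^T\xi)^{k-p}\,du .
$$

For $\xi$ near $\xi_0$, the quantity $|u^T\xi|$ is bounded below on the support of $g$ in $\mathbb S$. Letting $\delta\downarrow0$ and using evenness gives

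$$
\widehat{D^{-k}}(\xi)=-\Gamma(p-k)\cos\frac{\pi(p-k)}2\int_{\mathbb S}g(u)|u^T\xi|^{k-p}\,du .
$$

The integral is positive, which proves both claims. ∎

For an even continuous $\phi$ and $\xi\ne0$, define the weighted section function

$$
V_\phi(\xi,t)=\frac1{|\xi|}\int_{\mathcal B\cap\{x^T\xi=t\}}\phi,\qquad J_\phi(\xi)=V_\phi(\xi,0).
$$

The function $J_\phi$ is continuous. We use two classical theorems.

- **Prékopa [13].** Marginals of log-concave functions are log-concave. Consequently, if $\phi$ is even, positive and concave on $\mathcal B$, then $V_\phi(\xi,\cdot)$ is maximal at $0$.
- **Busemann [2].** The function $1/J_1$, extended by zero at the origin, is a norm.

**Lemma 3.** *Let $p\ge4$. If $\widehat{D^{3-p}}$ vanishes near $\xi_0\ne0$, then $\xi_0$ is cylindrical.*

*Proof.* By homogeneity, the transform vanishes on an open convex cone $U\ni\xi_0$ not containing the origin.

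For $\omega\in C_c^\infty(U)$, the continuous function $t\mapsto\int V_\phi(\xi,t)\omega(\xi)\,d\xi$ has Fourier transform

$$
r\longmapsto\int_{\mathcal B}\phi(x)\hat\omega(rx)\,dx=O(|r|^{-p}).
$$

Since $p\ge4$, that function of $t$ is $C^2$. Its second derivative at zero defines a distribution on $U$:

$$
\langle\mathcal D_\phi,\omega\rangle=-\frac1{2\pi}\int_{\mathbb R}r^2\int_{\mathcal B}\phi(x)\hat\omega(rx)\,dx\,dr .
$$

Fourier inversion at $t=0$ gives the first identity below, and the substitution $z=rx$ gives the second:

$$
\partial_i\partial_jJ_\phi=\mathcal D_{x_ix_j\phi},\qquad \mathcal D_1=-\frac{\widehat{D^{3-p}}}{\pi(p-3)}=0 . \tag{1}
$$

If $\phi$ is even and convex on $\mathcal B$, Prékopa's theorem gives $\mathcal D_{C-\phi}\le0$ for a large constant $C$. Since $\mathcal D_1=0$, we obtain

$$
\mathcal D_\phi\ge0\quad\text{for all even continuous }\phi\text{ that are convex on }\mathcal B. \tag{2}
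$$

Taking $\phi=(\eta^Tx)^2$ in (2) and using (1) shows that $J_1$ is convex on $U$. By Busemann's theorem $1/J_1$ is also convex. On a segment joining two points of $U$ where $J_1=1$, both functions are at most one, so both equal one. Hence the positively homogeneous function $1/J_1$ is additive on $U$. It follows that $J_1(\xi)=1/(w^T\xi)$ on $U$ for some $w$.

The hypothesis and conclusion are invariant under linear changes of $x$, acting dually on $\xi$. We may thus assume that $\xi_0=e_p$ and $J_1=c/\xi_p$ on $U$. Write $x=(y,x_p)$. By (1),

$$
\mathcal D_{|y|^2}=\sum_{i<p}\partial_i^2J_1=0 .
$$

For any smooth even $\psi(y)$, both functions $C|y|^2\pm\psi(y)$ are convex on $\mathcal B$ when $C$ is large. So (2) gives $\mathcal D_\psi=0$. Applying this to $y_iy_j\psi$ shows that $\partial_i\partial_jJ_\psi=0$ for $i,j<p$. Therefore

$$
J_\psi(\eta,1)=\int_{L_\eta}\psi(y)\,dy,\qquad L_\eta=\{y:D(y,-\eta^Ty)\le1\},
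$$

is affine in $\eta$ near zero.

The convex bodies $L_\eta$ are symmetric, and $\psi$ is an arbitrary smooth even function. Thus $1_{L_\eta}+1_{L_{-\eta}}=2\cdot1_{L_0}$ almost everywhere, which forces $L_\eta=L_0$. We conclude that $D(y,-\eta^Ty)=D(y,0)$ for all $y$ and all small $\eta$. This says that $e_p$ is cylindrical. ∎

### A.2 Proofs of Theorem 1 and Theorem 2(i)

*Proof of Theorem 1.* For a smooth norm and $\xi\in\mathbb S$, Theorem 1 of [3] gives

$$
\widehat{D^{-1}}(\xi)=\pi V_1(\xi,0)\quad(p=2),\qquad
\widehat{D^{-1}}(\xi)=2\int_0^\infty\frac{V_1(\xi,0)-V_1(\xi,t)}{t^2}\,dt\quad(p=3).
$$

The integrand is nonnegative, and $V_1(\xi,t)=0$ when $t$ exceeds the circumradius of $\mathcal B$. In both cases $\widehat{D^{-1}}\ge c|\xi|^{1-p}$ away from the origin, where $c>0$ depends only on bounds for the inradius and circumradius. Approximation by smooth norms extends this inequality of distributions to every norm. Lemma 1 gives (i).

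Part (ii) follows from Lemmas 1 and 2. Part (iii) follows from Lemmas 1 and 3. ∎

*Proof of Theorem 2(i).* Suppose that $\widehat{D^{-k}}$ vanishes near some $\xi_0\ne0$ for all $k\le\max(2,p-3)$. By Lemma 3, $\xi_0$ is cylindrical. One of $k=1,2$ has $p-k$ even, and this contradicts Lemma 2. Now apply Lemma 1. ∎

### A.3 Proof of Theorem 2(ii)

Fix $p\ge5$ and $b=p-4$. We first make the $b$ transforms vanish to high order at $e_p$. We then correct the norm so that they vanish in a neighborhood of $e_p$.

Write $\|\cdot\|_m$ for the $C^m(\mathbb S)$ norm. For a real even function $v$ on $\mathbb S$, put

$$
D_v(x)=|x|\,e^{-v(x/|x|)} .
$$

Let $\mathcal N$ be the set of even $v\in C^2$ for which $D_v^2$ has a positive definite Hessian away from zero. This set is open in $C^2$, and each such $D_v$ is a strictly convex norm.

Every norm is a uniform limit on $\mathbb S$ of norms $D_{v_*}$ with $v_*\in\mathcal N$ real analytic. To see this, first approximate it by a norm $\max_j|w_j^Tx|$, and then use

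$$
D_{v_*}(x)^2=\Big(\sum_j(w_j^Tx)^{2m}\Big)^{1/m}+\delta|x|^2
$$

with $m$ large and $\delta>0$ small.

**Lemma 4.** *Let $v_*$ be even and real analytic, and let $A$ be a positive integer. There are smooth even $v$, arbitrarily close to $v_*$ in $C^2$, such that*

$$
\widehat{D_v^{-k}}(\eta,1)=O(|\eta|^{A+1})\quad\text{as }\eta\to0,\qquad 1\le k\le b .
$$

*Proof.* Add to $v_*$ a small smooth even function which takes $b$ distinct constant values on $b$ open subsets of the equator $\mathbb S'=\mathbb S\cap e_p^\perp$. Call the result $v$, and let $f$ be the restriction of $e^v$ to $\mathbb S'$. All later changes will vanish on $\mathbb S'$, so $f$ stays fixed. For polynomials $P_1,\dots,P_b$, we have

$$
\sum_{k=1}^bf^kP_k=0\text{ on }\mathbb S'\quad\Longrightarrow\quad P_1=\dots=P_b=0\text{ on }\mathbb S'. \tag{3}
$$

Indeed, analytic continuation from the $b$ open sets gives $\sum_kc_j^ke^{kv_*}P_k=0$ on all of $\mathbb S'$, for $b$ distinct positive numbers $c_j$. The matrix $(c_j^k)$ is invertible.

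For $k\le b$ and a multi-index $\alpha$ in $p-1$ variables, consider the real functional

$$
v\longmapsto\partial_\eta^\alpha\widehat{D_v^{-k}}(\eta,1)\big|_{\eta=0}.
$$

Call $p-1-k+|\alpha|$ its *order*. All orders are at least $3$, because $k\le p-4$. Let $\Phi_m(v)$ be the finite vector of functionals of order at most $m$.

We prove the following by induction on $m$. After an arbitrarily small $C^2$ change in $v$, we have $\Phi_m(v)=0$, and the differential of $\Phi_m$ at $v$ is bijective on some finite-dimensional space $W$ of smooth even functions vanishing on $\mathbb S'$. For $m=2$ there is nothing to prove. Let $m\ge3$, and assume the claim for $m-1$.

Use coordinates $x=r(u,t)$, with $r>0$, $u\in\mathbb S'$ and $t\in\mathbb R$. Suppose $g$ is homogeneous of degree $-k$, and $g(u,t)$ is smooth with compact support in $t$. Inserting a factor $e^{-\delta r}$ and letting $\delta\downarrow0$ gives

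$$
\partial_\eta^\alpha\hat g(\eta,1)\big|_{\eta=0}=(-i)^{|\alpha|}\int_{\mathbb S'}u^\alpha\int_0^\infty r^{p-1-k+|\alpha|}\Big(\int g(u,t)e^{-irt}dt\Big)dr\,du . \tag{4}
$$

Choose real $\psi_+,\psi_-\in C_c^\infty(\mathbb R)$, even and odd respectively, such that

$$
\psi_\pm(0)=0,\qquad \int_0^\infty r^m\hat\psi_\pm(r)\,dr\ne0 .
$$

This is possible because the transforms of $|r|^m$ and $|r|^m\operatorname{sgn}r$ are not multiples of the Dirac mass.

Let $Z$ be the span of the functions $u^\alpha f^k$ with $(k,\alpha)$ of order $m$. These functions are linearly independent by (3), since $|\alpha|$ is fixed for each $k$. For $z\in Z$, with even and odd parts $z_\pm$, define the even function

$$
h_{z,\lambda}(x)=\lambda^{-m}H_z(u,\lambda t),\qquad H_z(u,t)=z_+(u)\psi_+(t)+z_-(u)\psi_-(t).
$$

It vanishes on $\mathbb S'$, and $\|h_{z,\lambda}\|_2=O(\lambda^{2-m})\to0$ as $\lambda\to\infty$, uniformly for bounded $z$.

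For $w\in W$, we can write

$$
\big(D_{v+w+h_{z,\lambda}}^{-k}-D_{v+w}^{-k}\big)(u,t)=\lambda^{-m}G_\lambda(u,\lambda t).
$$

Here $G_\lambda$ has fixed compact support and tends to $kf^kH_z$ in $C^\infty$. The convergence is locally uniform in $(w,z)$, also after differentiating in these parameters.

Rescale $t$ and $r$ in (4). A functional of order $m'<m$ changes by $O(\lambda^{m'-m})$. For a functional of order $m$, the change tends to a nonzero real constant times $\int_{\mathbb S'}u^\alpha f^kz\,du$. Here we used that $u^\alpha f^k$ has the parity of $|\alpha|$. These limits define an invertible linear map $L$ of $z$, since its matrix is a Gram matrix with rescaled rows.

The maps $(w,z)\mapsto\Phi_m(v+w+h_{z,\lambda})$ therefore converge in $C^1_{\rm loc}$ to

$$
(w,z)\longmapsto\Phi_m(v+w)+(0,Lz).
$$

The limit has a zero of the form $(0,z_*)$, at which its differential is block triangular and invertible. For large $\lambda$, the inverse function theorem gives a nondegenerate zero $(w_\lambda,z_\lambda)\to(0,z_*)$. Since $\|w_\lambda+h_{z_\lambda,\lambda}\|_2\to0$, the induction is complete. Taking $m=p+A$ proves the lemma. ∎

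The correction step uses three preliminary facts.

**Bounds on the sphere.** For smooth even $g$, let $\mathcal F_kg$ be the restriction to $\mathbb S$ of the transform of $|x|^{-k}g(x/|x|)$. By Bochner's formula [16, Chapter IV], $\mathcal F_k$ multiplies spherical harmonics of even degree $l$ by

$$
(-1)^{l/2}\,2^{p-k}\pi^{p/2}\,\frac{\Gamma((l+p-k)/2)}{\Gamma((l+k)/2)} .
$$

The absolute value of this multiplier is comparable to $(1+l)^{p/2-k}$. Let $\Pi_L$ be the projection onto degrees at most $L$, where $L\ge1$. Sobolev embedding gives

$$
\|\mathcal F_k^{\pm1}g\|_m\le C_m\|g\|_{m+p},\qquad
\|\Pi_Lg\|_m\le C_mL^{m+p}\|g\|_0,\qquad
\|g-\Pi_Lg\|_0\le C_mL^{p-m}\|g\|_m, \tag{5}
$$

the last for $m\ge p$.

**Oscillations that are almost invisible near $e_p$.** Fix smooth even $\chi_1,\dots,\chi_p\ge0$ on $\mathbb S$ with

$$
\sum_j\chi_j^2=1,\qquad \operatorname{supp}\chi_j\subset\{|x_j|\ge1/(2\sqrt p)\}.
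$$

For each $j$ choose an index $j'\notin\{j,p\}$, and put $\varphi_j=x_{j'}/x_j$. Let $U_r$ be the set of points of $\mathbb S$ within distance $r$ of $\pm e_p$. There is $r_*>0$ such that, for smooth even $g$ supported in $\operatorname{supp}\chi_j$, every integer $R\ge p$, and $|\Lambda|\ge1$,

$$
\sup_{U_{r_*}}\big|\mathcal F_k(ge^{i\Lambda\varphi_j})\big|\le C_R|\Lambda|^{2p-R}\|g\|_R . \tag{6}
$$

To prove this, fix $\xi\in U_{r_*}$ and put $w=e_{j'}-(\xi_{j'}/\xi_p)e_p$, so that $w^T\xi=0$. If $r_*$ is small, then $|\partial_w\varphi_j|\ge1/2$ on $\operatorname{supp}\chi_j$.

Extend $g$ with homogeneity $-k$. The function $ge^{i\Lambda\varphi_j}/\partial_w\varphi_j$ is smooth away from zero and homogeneous of degree $1-k>1-p$. So its transform is smooth away from zero, and its distributional derivative along $w$ is its pointwise derivative. The transform of that derivative vanishes at $\xi$, because $w^T\xi=0$. This gives

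$$
\mathcal F_k(ge^{i\Lambda\varphi_j})(\xi)=\frac i\Lambda\,\mathcal F_k\big((\mathcal Lg)e^{i\Lambda\varphi_j}\big)(\xi),\qquad \mathcal Lg=\partial_w\Big(\frac g{\partial_w\varphi_j}\Big).
$$

The operator $\mathcal L$ preserves parity and homogeneity, and does not enlarge supports. Iterating $R-p$ times and applying the first bound of (5) proves (6).

**A periodic profile with prescribed cumulants.** Write $\langle\cdot\rangle$ for the average over $\vartheta\in\mathbb R/2\pi\mathbb Z$. For each integer $R>\max(b,2)$ there is a smooth real function $\psi(\gamma,\vartheta)$, defined for $\gamma$ near $0$ in $\mathbb R^b$, such that

$$
\log\big\langle e^{t\psi(\gamma,\cdot)}\big\rangle=\frac{t^2}2+\sum_{l=1}^b\gamma_lt^l+t^R\rho(\gamma,t),\qquad\rho\text{ smooth}. \tag{7}
$$

To construct it, take a step function $\psi_0$ whose distribution is the Gauss–Hermite quadrature law with $R$ nodes. Its first $R$ moments are those of $N(0,1)$. Map $c\in\mathbb R^R$ to the first $R$ moments of $\psi_0+\sum_{l=0}^{R-1}c_l\psi_0^l$. The Jacobian at zero has entries $m\langle\psi_0^{m-1+l}\rangle$, and is invertible because $\psi_0$ takes $R$ distinct values.

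Replacing $\psi_0$ by a fine mollification changes this map arbitrarily little in $C^1$ near zero. The new map therefore has a smooth local inverse on a neighborhood of the Gaussian moment vector. So the first $R$ cumulants can be prescribed smoothly near their Gaussian values, and Taylor's formula gives (7).

We now fix the exponents

$$
\kappa=p+2,\qquad\beta=2\kappa+2,\qquad A=b\beta+4p+1,\qquad R=\kappa(A+2p)+1 .
$$

Say that a smooth even $v$ satisfies $\mathsf H(\lambda,r)$ if

$$
\|v\|_m\le\lambda^m\quad(1\le m\le R),\qquad \sup_{U_r}|\mathcal F_ke^{kv}|\le\lambda^{-A}\quad(1\le k\le b).
$$

**Lemma 5.** *For every $M$, the following holds for all sufficiently large $\lambda$. If $\|v\|_0\le M$, $2/\lambda\le r\le r_*$, and $v$ satisfies $\mathsf H(\lambda,r)$, then there is a smooth even $h$ with $\|h\|_2\le1/\lambda$ such that $v+h$ satisfies $\mathsf H(\lambda^\kappa,r-1/\lambda)$.*

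*Proof.* Constants depend only on $p$ and $M$, and $m$ ranges over $0,\dots,R$.

*Step 1: isolating the error.* Choose an even cutoff $0\le\zeta\le1$, supported in $U_r$ and equal to one on $U_{r-1/\lambda}$, with $\|\zeta\|_m\le C\lambda^m$. Put

$$
G_k=\zeta\,\mathcal F_ke^{kv},\qquad E_k=\mathcal F_k^{-1}\Pi_{\lambda^2}G_k .
$$

We have $\|G_k\|_0\le\lambda^{-A}$ and $\|G_k\|_{R-p}\le C\lambda^R$. By (5),

$$
\|E_k\|_m\le C\lambda^{2m+4p-A},\qquad
\sup_{U_{r-1/\lambda}}|\mathcal F_k(e^{kv}-E_k)|\le\|G_k-\Pi_{\lambda^2}G_k\|_0\le C\lambda^{4p-R}. \tag{8}
$$

*Step 2: defining the correction.* Put $s=\lambda^{-\beta}$ and $\sigma_l=\sum_j\chi_j^l>0$. Define $\gamma(x)\in\mathbb R^b$ by the linear system

$$
\sum_{l=1}^bk^ls^l\sigma_l\gamma_l=\log(1-e^{-kv}E_k),\qquad1\le k\le b. \tag{9}
$$

The matrix $(k^l)$ is invertible, so (8) gives

$$
\|\gamma\|_m\le Cs^{-b}\lambda^{2m+4p-A}=C\lambda^{2m-1}.
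$$

In particular, $\gamma(x)$ lies in the domain of $\psi$. Set

$$
H_j(x,\vartheta)=s\chi_j(x)\psi(\gamma(x),\vartheta),\qquad h_j(x)=H_j\big(x,\lambda^{j+2}\varphi_j(x)\big),\qquad h=\sum_{j=1}^ph_j .
$$

The function $h$ is smooth and even, and the chain rule gives $\|h\|_m\le Cs\lambda^{\kappa m}$. For large $\lambda$ it follows that $\|h\|_2\le1/\lambda$, and that $\|v+h\|_m\le\lambda^{\kappa m}$ for $m\ge1$.

*Step 3: the averaged part.* Fix $k$, and let $\mu_j(x)=\langle e^{kH_j(x,\cdot)}\rangle$. By (7), (9) and $\sum_j\chi_j^2=1$,

$$
e^{kv}\prod_j\mu_j=e^{k^2s^2/2}\,(e^{kv}-E_k)\,e^{s^R\rho_k},\qquad
\rho_k=\sum_j(k\chi_j)^R\rho(\gamma,ks\chi_j).
$$

The first factor on the right is a bounded constant, and $\|\rho_k\|_m\le C\lambda^{2m}$. Replacing the last factor by one makes an error of $C^p$ norm at most $Cs^R\lambda^{2p}$. From (5) and (8),

$$
\sup_{U_{r-1/\lambda}}\Big|\mathcal F_k\Big(e^{kv}\prod_j\mu_j\Big)\Big|\le C\lambda^{4p-R}. \tag{10}
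$$

*Step 4: the oscillating part.* Telescoping gives

$$
e^{k(v+h)}-e^{kv}\prod_j\mu_j=\sum_{j=1}^pg_j\big(x,\lambda^{j+2}\varphi_j(x)\big),
$$

where

$$
g_j(x,\vartheta)=e^{kv}\Big(\prod_{l<j}e^{kh_l}\Big)\big(e^{kH_j(x,\vartheta)}-\mu_j\big)\prod_{l>j}\mu_l .
$$

This function has mean zero in $\vartheta$. As a function of $x$ it is even and supported in $\operatorname{supp}\chi_j$. Each $x$-derivative costs at most a factor $C\lambda^{j+1}$, so $\|g_j(\cdot,\vartheta)\|_R\le C\lambda^{(j+1)R}$.

Expand $g_j$ in its Fourier series in $\vartheta$, which converges in $C^\infty$, and apply (6) to each term. On $U_{r_*}$, the transform of the $j$th summand is at most

$$
C\sum_{\nu\ne0}\big(|\nu|\lambda^{j+2}\big)^{2p-R}\lambda^{(j+1)R}\le C\lambda^{2p\kappa-R}.
$$

Together with (10), this gives

$$
\sup_{U_{r-1/\lambda}}|\mathcal F_ke^{k(v+h)}|\le C\lambda^{2p\kappa-R}=C\lambda^{-\kappa A-1}\le(\lambda^\kappa)^{-A}
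$$

for large $\lambda$. ∎

*Completion of the proof of Theorem 2(ii).* Approximate $D$ by $D_{v_*}$ with $v_*\in\mathcal N$ real analytic. Apply Lemma 4 to obtain a nearby smooth $v_0\in\mathcal N$. Then

$$
\sup_{U_{4/\lambda}}|\mathcal F_ke^{kv_0}|=O(\lambda^{-A-1}),
$$

so $v_0$ satisfies $\mathsf H(\lambda_0,4/\lambda_0)$ for all large $\lambda_0$.

Apply Lemma 5 repeatedly, with

$$
M=\|v_0\|_0+1,\qquad \lambda_{\nu+1}=\lambda_\nu^\kappa,\qquad r_0=4/\lambda_0,\qquad r_{\nu+1}=r_\nu-1/\lambda_\nu .
$$

Since $\sum_\nu1/\lambda_\nu\le2/\lambda_0$, the bound $M$ persists and $r_\nu\ge2/\lambda_0\ge2/\lambda_\nu$ at every stage. The resulting functions $v_\nu$ converge in $C^2$ to some $v$ with $\|v-v_0\|_2\le2/\lambda_0$. For large $\lambda_0$ we have $v\in\mathcal N$, and $D'=D_v$ satisfies the required approximation.

For each $k\le b$, the functions $D_{v_\nu}^{-k}$ converge to $D_v^{-k}$ as tempered distributions. Their transforms tend to zero locally uniformly on the open cone over the interior of $U_{2/\lambda_0}$. Hence every $\widehat{D_v^{-k}}$ with $k\le b$ vanishes on that cone. Lemma 1 completes the proof. ∎

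### A.4 Proof of Theorem 3

*(i)* Let $\phi_q$ be the Fourier transform of $e^{-|z|^q}$ on $\mathbb R$. For $t>0$, write

$$
\phi_q(t)=\sum_\pm\int_0^\infty e^{-z^q\pm itz}\,dz,
$$

and rotate the two rays of integration through the angles $\pm\pi/(4q)$. This extends $\phi_q$ holomorphically to $|\arg t|<\pi/(8q)$, with $|\phi_q(t)|\le C/(1+|t|)$.

For the $\ell_q$ norm, $D(x)^{-1}=c\int_0^\infty e^{-D(x/s)^q}s^{-2}ds$. Away from the coordinate hyperplanes, it follows that

$$
\widehat{D^{-1}}(\xi)=c\int_0^\infty s^{p-2}\prod_j\phi_q(s|\xi_j|)\,ds .
$$

By the bound on $\phi_q$, this is real analytic in each open orthant.

Suppose it vanishes on an open set. By analyticity and symmetry, $\widehat{D^{-1}}$ is then supported on the coordinate hyperplanes. It has finite order, so it is annihilated by $(\xi_1\cdots\xi_p)^m$ for some $m$. Thus $(\partial_1\cdots\partial_p)^mD^{-1}=0$.

On the other hand, where all $x_j>0$ and $x_1^q>\sum_{j\ge2}x_j^q$, the binomial series gives

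$$
D(x)^{-1}=\sum_\alpha c_\alpha\,x_1^{-1-q|\alpha|}\prod_{j\ge2}x_j^{q\alpha_j},\qquad\text{with every }c_\alpha\ne0 .
$$

The operator $(x_1\cdots x_p)^m(\partial_1\cdots\partial_p)^m$ multiplies each term by a constant, and that constant is nonzero when all $\alpha_j\ge m$. This is a contradiction, and Lemma 1 gives (i).

*(ii)* The case $p=2$ is in Theorem 1. For $p\ge3$, choose $k\in\{1,2\}$ with $p-k$ even, so that $k<p$. By Lemma 1, it suffices to show that $\widehat{D^{-k}}$ vanishes on no open set.

Brion's formula [1] states that, off finitely many hyperplanes,

$$
\widehat{1_{\mathcal B}}(\xi)=i^{-p}\sum_wQ_w(\xi)e^{-iw^T\xi}.
$$

The sum is over the vertices of $\mathcal B$, and $Q_w$ is the rational continuation of the Laplace transform of the cone generated by $\mathcal B-w$. Each $Q_w$ is nonzero and homogeneous of degree $-p$. Symmetry gives $Q_{-w}=(-1)^pQ_w$. We also discard the hyperplanes $w^\perp$.

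Since $D(x)^{-k}=k\int_0^\infty1_{\mathcal B}(x/s)s^{-k-1}ds$, we have

$$
\widehat{D^{-k}}(\xi)=k\,i^{-p}\int_0^\infty s^{-k-1}\sum_wQ_w(\xi)e^{-isw^T\xi}\,ds .
$$

The sum is bounded, and is $O(s^p)$ at zero. Replace $s^{-k-1}$ by $s^{z-1}$. The resulting improper integral is holomorphic for $-p<\operatorname{Re}z<1$, and equals $\Gamma(z)\sum_wQ_w(\xi)(iw^T\xi)^{-z}$ for $0<\operatorname{Re}z<1$. Continuing to $z=-k$ shows that $\widehat{D^{-k}}$ is a nonzero constant times

$$
\sum_wQ_w(\xi)(w^T\xi)^k\log(iw^T\xi)=\sum_wQ_w(\xi)(w^T\xi)^k\log|w^T\xi| .
$$

The equality holds because $p-k$ is even, so the imaginary parts for $w$ and $-w$ cancel.

Suppose this vanishes on an open set. Choose a generic line through that set, on which every $Q_w$ restricts to a nonzero rational function and the forms $w^T\xi$ from different antipodal pairs have distinct zeros. Continue the identity analytically in the parameter of the line, once around one of those zeros. The expression changes by $4\pi i\,Q_w(\xi)(w^T\xi)^k$, which is not identically zero. This is a contradiction.

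*(iii)* The direction $e_1$ is cylindrical for $\ell_\infty$. Combine Theorem 1(i), Theorem 1(ii) and part (ii) above. ∎

### A.5 Proof of Corollary 1

The kernel of $\bar T$ is bounded and positive semidefinite. The corresponding V-statistic is nonnegative and differs from $\bar T$ by at most $C/n$. Hence $\bar T\ge-C/n$ for every data set. Under any law for which $\bar T$ has mean zero, Markov's inequality gives

$$
\mathbb P(\bar T\ge t)\le\frac{C}{C+nt},\qquad t>0. \tag{11}
$$

For twins the mean is zero by definition, which proves the second claim.

The mean is also zero under a random relabeling, conditionally on the pooled data, so (11) bounds the permutation $p$-value. If $D$ separates and $F_1\ne F_2$, the law of large numbers for U-statistics shows that $\bar T$ converges in probability to the average of $\tau$, which is positive. The $p$-value therefore tends to zero in probability. ∎
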